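# The Price of Miscalibrated Predictions for Hard Graph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aamand, Chen, Gollapudi, Silwal and Wu (ICML 2025) obtained an $\tilde\Omega(\varepsilon^2)$-approximation for Maximum Independent Set when every edge reports one bit about each endpoint, correct with probability $1/2+\varepsilon$. We determine how far this ratio can be improved. The answer depends on how precisely the accuracy of the bits is known. Suppose each bit is correct with an unknown probability between $1/2+\varepsilon$ and $1/2+\varepsilon+\varepsilon^{1+g}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best ratio attainable in time $\mathrm{poly}(n,1/\varepsilon)$ is $\varepsilon^{\Lambda(g)\pm o(1)}$, where
$$\Lambda(g)=\max_{j\in\{0,1,2,\dots\}}\frac{2j+2-gj^2}{j+2}.$$
This function has infinitely many linear pieces. It equals $1$ for $g\ge1$, which gives a quadratic improvement in the original model. It tends to $2$ as $g\to0$, so the original exponent is optimal if the advantage of a bit is known only to within one percent. For fixed $\varepsilon$, we prove a lower bound that is tight up to logarithms when the bits are $k$-wise independent. We also show that the Vertex Cover ratio of Aamand et al. has the optimal form if the accuracy is only bounded from below and the predicted solution need not be optimal.

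## 1. Introduction

Learning-augmented algorithms use unreliable advice to get around worst-case barriers. For NP-hard problems, Cohen-Addad et al. (2024) and Ghoshal et al. (2025) showed that one slightly informative bit per variable can beat the classical approximation thresholds. Aamand et al. (2025) let every *edge* report a bit about each endpoint, and obtained a constant-factor approximation for Maximum Independent Set (MIS) and a factor below $2$ for Vertex Cover.

These models give all bits the same accuracy, whereas a learned predictor will be more reliable on some inputs than on others. The MIS and Vertex Cover algorithms of Aamand et al. are unaffected by this, because they only take majority votes. A better algorithm might be affected. This leads to three directions.

> *What is the best ratio for MIS with edge predictions, and how precisely must the accuracy be known to attain it?*

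A lower bound should ideally also cover algorithms designed for a single value of $\varepsilon$.

> *Do the limits persist for fixed $\varepsilon$, when the running time may depend on $\varepsilon$ arbitrarily?*

The third direction concerns other problems.

> *Are there similar limits for Vertex Cover and MaxCut?*

| Problem | Predictions | Aamand et al. | Our algorithm | Our hardness bound | Reference |
|---|---|---|---|---|---|
| MIS | $\gamma=0$ | $\tilde\Omega(\varepsilon^2)$ | $\tilde\Omega(\varepsilon)$ | $\varepsilon^{1-o(1)}$ | Theorems 4.1, 4.2 |
| MIS | $\gamma=\varepsilon^g$ | $\tilde\Omega(\varepsilon^2)$ | $\tilde\Omega(\varepsilon^{\Lambda(g)})$ | $\varepsilon^{\Lambda(g)-o(1)}$ | Theorems 4.1, 4.2 |
| MIS | constant $\gamma$, $k$-wise independent | – | $\Omega(\varepsilon^2)$ | $O(\varepsilon^2L^2)$ | Theorem 5.1 |
| Vertex Cover | $\gamma=\infty$, any reference | $2-\Omega(\frac{\ln L}{L})$ | $2-(1-o(1))\frac{\ln L}{L}$ | $2-(2+o(1))\frac{\ln L}{L}$ | Theorem 6.1 |
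| MaxCut | $\gamma=\infty$, any reference | $\alpha_{GW}+\tilde\Omega(\varepsilon^2)$ | – | $\alpha_{GW}+O(\sqrt\varepsilon L)$ | Theorem 6.1 |

*Table 1. Summary of results, with $L=\ln(1/\varepsilon)$ and $\gamma$ as in Definition 1.1. The third column was stated for $\gamma=0$ and an optimal reference. The first two hardness bounds apply to running time $\mathrm{poly}(n,1/\varepsilon)$. The others hold for each fixed small $\varepsilon$, and the last two assume the Unique Games Conjecture (UGC).*

**Our Contributions.** We add one parameter to the edge prediction model.

**Definition 1.1 (Prediction Model).** Fix a graph $G=(V,E)$ and a *reference solution* $X\subseteq V$, which is optimal unless stated otherwise. For each edge $e$ and endpoint $v$, the algorithm receives a bit $b_v(e)$ that equals $\mathbb 1[v\in X]$ with probability $1/2+\varepsilon_{v,e}$. The bits are independent. They are *$(\varepsilon,\gamma)$-predictions* if $\varepsilon\le\varepsilon_{v,e}\le(1+\gamma)\varepsilon$ for all $v,e$. The algorithm knows $\varepsilon$ and $\gamma$, but not the numbers $\varepsilon_{v,e}$.

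The model of Aamand et al. is the case $\gamma=0$. For $\gamma>0$, every bit is at least as accurate as in their model.

**Direction 1:** Our main result is that the optimal exponent for $\gamma=\varepsilon^g$ is $\Lambda(g)$. In the maximum defining $\Lambda$, term $j+1$ exceeds term $j$ exactly when $g<2/(j^2+5j+2)$. The first pieces are as follows.

| $g$ | $[1,\infty)$ | $[\frac14,1]$ | $[\frac18,\frac14]$ | $[\frac1{13},\frac18]$ | $g\to0$ |
|---|---|---|---|---|---|
| $\Lambda(g)$ | $1$ | $\frac{4-g}{3}$ | $\frac32-g$ | $\frac{8-9g}{5}$ | $2-(2+o(1))\sqrt{2g}$ |

The index $j$ counts moments. Our algorithm multiplies $j+1$ independent estimates of $\mathbb 1[u\in X]$. For $u\notin X$, this shrinks the systematic error to $\gamma^{j+1}$ at the cost of a larger variance. Our hard instance matches the first $j$ moments of the predictions, at the cost of making about $\gamma^{-j}$ copies of each vertex. The two costs meet at $\Lambda(g)$.

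> **A Framework for Hiding an Optimal Solution.**
> 1. Take a hard instance and replace each vertex by a clique.
> 2. Choose at random the vertex that represents each optimal vertex, and the accuracy of the bits at every vertex.
> 3. Make these choices so that cliques that meet the optimum look like cliques that do not.
> 4. Sample predictions without knowing the optimum, and run the given algorithm on them.

*Figure 1. The structure of our lower bounds for MIS.*

The same construction separates edge predictions from vertex predictions. For constant $\varepsilon$ and $\gamma$, the former give a constant ratio, while the latter cannot give $n^{-1+\xi}$ for any $\xi>0$ (Corollary 4.5).

**Direction 2:** The instances behind the main lower bound have size $\mathrm{poly}(1/\varepsilon)$, so that bound does not address running times such as $n^{f(\varepsilon)}$. We do not prove the whole curve for such algorithms. We do prove the exponent $2$ for them when $\gamma$ is constant and the bits are $k$-wise independent, for any constant $k\ge2$. Bounded independence is a familiar assumption here. Cohen-Addad et al. assume pairwise independence, and Aamand et al. note that $4$-wise independence is enough for Vertex Cover.

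**Direction 3:** For Vertex Cover and MaxCut we keep $\varepsilon$ fixed and the bits fully independent. We drop the upper bound on the accuracy and compare the algorithm with a reference that need not be optimal. In this setting, the best gain over $2$ for Vertex Cover is $\Theta\big(\frac{\log\log 1/\varepsilon}{\log 1/\varepsilon}\big)$.

**Organization.** Sections 2 and 3 contain preliminaries and related work. Section 4 proves the main result. Section 5 treats bounded independence, and Section 6 treats Vertex Cover and MaxCut. Appendix A proves two standard probability facts.

## 2. Preliminaries

Graphs are simple and unweighted, and $n=|V|$.

- **Maximum Independent Set.** Find a largest set of pairwise nonadjacent vertices. Its size is $\alpha(G)$.
- **Vertex Cover.** Find a smallest set of vertices that meets every edge.
- **MaxCut.** Find a set of vertices with as many outgoing edges as possible.

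An algorithm has *ratio* $\rho$ if its expected value is at least $\rho$ times the value of $X$ (at most, for Vertex Cover). This must hold for every $G$, every allowed $X$ and all allowed accuracies. By averaging, it then also holds when $X$ and the accuracies are chosen at random. Fixed parameters are taken to be rational.

The *bias* of a bit is its probability of being $1$, minus $1/2$. We write $B_\beta$ for the law of $d$ independent bits of bias $\beta$, where $d$ will be clear from context.

Put $L=\ln(1/\varepsilon)$ and $\Delta=2L/\varepsilon^2$. Order the vertices by nondecreasing degree, and let $N^+(v)$ be the set of neighbors of $v$ that come after it. Let $m_v$ be the majority of the bits about $v$, with ties broken to $0$. For independent bits, Hoeffding's inequality gives
$$\Pr\big[m_v\ne\mathbb 1[v\in X]\big]\le e^{-2\varepsilon^2\deg(v)}.\tag{1}$$

We use the following results, which do not involve predictions.

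**Theorem 2.1 (Known Hardness).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $C$ such that no randomized polynomial-time algorithm attains any of the following with probability $2/3$. In (b)–(d), the maximum degree is at most $d$, where $d$ is any sufficiently large constant.*

- *(a) Ratio $N^{-1+\xi}$ for MIS on $N$ vertices, for any fixed $\xi>0$ (Håstad, 1999; Zuckerman, 2007).*
- *(b) Ratio $C\log^2d/d$ for MIS (Bhangale and Khot, 2022).*
- *(c) Under the UGC, ratio $2-(2+o_d(1))\frac{\ln\ln d}{\ln d}$ for Vertex Cover (Austrin, Khot and Safra, 2011).*
- *(d) Under the UGC, ratio $\alpha_{GW}+C\log^2d/d$ for MaxCut, where $\alpha_{GW}\approx0.878$ (Buhai et al., 2026).*

By Markov's inequality and repetition, a constant ratio in expectation can be attained with probability $2/3$ at an arbitrarily small loss. A proof of the UGC has been announced (OpenAI, 2026), but we keep it as a hypothesis.

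## 3. Related Work

**Maximum Independent Set.** Aamand et al. (2025) obtain ratio $\Omega(\varepsilon^2/\log\log(1/\varepsilon))$, and their analysis is valid for every $\gamma$. With one bit per vertex and $\gamma=0$, Braverman et al. (2024) obtain ratio $\Omega(\varepsilon/\sqrt{d\log n})$ for maximum degree $d$. They estimate how many neighbors of each vertex are optimal, discard the vertices with large estimates, and run the greedy algorithm. Our algorithm takes this test from them, and takes the split into heavy and light vertices from Aamand et al. What we add is a higher-order estimator whose order depends on the degree.

**Vertex Cover and MaxCut.** The Vertex Cover algorithm of Aamand et al. builds on the ratio $2-(2-o(1))\frac{\ln\ln d}{\ln d}$ of Halperin (2002) for maximum degree $d$. Antoniadis et al. (2024) prove tight bounds in a different model, which measures the total error of one predicted solution. For MaxCut, Cohen-Addad et al. (2024) obtain $\alpha_{GW}+\tilde\Omega(\varepsilon^4)$ from vertex predictions.

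**Hardness with Noisy Predictions.** The closest lower bounds are those of Ghoshal et al. (2025) for Max 3-Lin and Max 4-Lin. They assume the Exponential Time Hypothesis and linear-size PCPs. We know of no published lower bound for edge predictions.

**Nonuniform Noise.** Noise whose rate is only bounded is known as Massart noise (Massart and Nédélec, 2006). Diakonikolas and Kane (2022) use moment matching to prove lower bounds for learning under it. Moitra, Perry and Wein (2016) show that apparently helpful changes can shift a recovery threshold. Pairing polynomial estimators with moment-matching priors is a standard method in statistics (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). In our setting, one of the priors must also select exactly one vertex of a clique.

## 4. Maximum Independent Set

Fix $g>0$. The two halves of the main result are as follows.

**Theorem 4.1 (Lower Bound).** *Let $\xi>0$. Suppose an algorithm for MIS with $(\varepsilon,\varepsilon^g)$-predictions runs in time $\mathrm{poly}(n,1/\varepsilon)$ and has ratio $\varepsilon^{\Lambda(g)-\xi}$ for all sufficiently small $\varepsilon$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

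**Theorem 4.2 (Algorithm).** *For all sufficiently small $\varepsilon$, Algorithm 1 runs in time $\mathrm{poly}(n,1/\varepsilon)$ and has ratio $\varepsilon^{\Lambda(g)}/L^{O_g(1)}$ with $(\varepsilon,\varepsilon^g)$-predictions. With $(\varepsilon,0)$-predictions, it has ratio $\Omega(\varepsilon/L^2)$ when run with $g=2$.*

### 4.1. Lower Bound

**Construction.** The *$K$-blow-up* $G$ of a graph $H$ replaces every vertex by a clique of size $K$, and every edge by a complete bipartite graph. Independent sets of $G$ project to independent sets of $H$ of the same size, and $\alpha(G)=\alpha(H)$. All vertices of one clique have the same degree $d$.

All bits about a vertex will share one random bias. Fix an integer $j\ge0$, and let $\varepsilon\le1/4$ and $0<\gamma\le1$. For $i=0,\dots,j$, define
$$\beta_i=-\varepsilon\Big(1+\frac{i\gamma}{j+1}\Big),\qquad c_i=\prod_{i'\ne i}\frac{\varepsilon-\beta_{i'}}{\beta_i-\beta_{i'}}.$$
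Each $\beta_i$ is an allowed bias for a vertex outside $X$, and $\varepsilon$ is an allowed bias for a vertex in $X$. Let $\pi$ be the uniform distribution on $\{\beta_0,\dots,\beta_j\}$, and let $\sigma$ be the signed measure with mass $c_i$ at $\beta_i$. By Lagrange interpolation,
$$\int q\,d\sigma=q(\varepsilon)\quad\text{for every polynomial $q$ of degree at most $j$.}\tag{2}$$
Set
$$A=(3j+3)^{j+1},\qquad D=4\cdot3^{25}(j+1)A^2,\qquad\theta=\gamma^j/D.$$
Each factor of $c_i$ has absolute value at most $3(j+1)/\gamma$, so $(j+1)|c_i|\le A\gamma^{-j}$. The density $\omega=d\sigma/d\pi$ therefore satisfies $\theta|\omega|\le1/2$, and $\pi_0=(\pi-\theta\sigma)/(1-\theta)$ is a probability distribution.

We write $\pi^K$ for the $K$-fold product measure. Substituting $\pi=\theta\sigma+(1-\theta)\pi_0$ one coordinate at a time, and stopping at the first $\sigma$, gives
$$\pi^K=(1-\theta)^K\pi_0^K+\sum_{a=1}^K\theta(1-\theta)^{a-1}\,\pi_0^{a-1}\otimes\sigma\otimes\pi^{K-a}.\tag{3}$$
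Let $\delta_\varepsilon$ be the point mass at $\varepsilon$, let $\kappa=1-(1-\theta)^K$, and define
$$\nu=\frac1\kappa\sum_{a=1}^K\theta(1-\theta)^{a-1}\,\pi_0^{a-1}\otimes\delta_\varepsilon\otimes\pi^{K-a}.\tag{4}$$
This is a probability distribution on vectors of $K$ biases, exactly one of which is $+\varepsilon$. A clique that meets the optimum will draw its biases from $\nu$. Every other clique will draw them from $\pi^K$.

**Analysis.** For a signed measure $\eta$ on biases, write $\bar\eta=\int B_\beta\,d\eta(\beta)$. Similarly, let $\bar\nu$ be the law of the $Kd$ bits of a clique whose biases are drawn from $\nu$. Put
$$Q=\bar\pi,\qquad s=\bar\sigma/Q,\qquad h=(B_\varepsilon-\bar\sigma)/Q,\qquad\ell=\bar\nu/Q^K.$$
Norms are taken in $L^2(Q)$ or $L^2(Q^K)$. Since $\sigma$ has total mass $1$, we have $\mathbb E_Qs=1$ and $\mathbb E_Qh=0$.

**Lemma 4.3 (One Vertex).** *If $\varepsilon^2d\le1$, then $\|s\|^2\le D$ and $\|h\|^2\le D(\varepsilon^2d)^{j+1}$. If $d\le j$, then $h=0$.*

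**Lemma 4.4 (One Clique).** *If $\varepsilon^2d\le1$ and $\theta K\ge1$, then $\|\ell\|^2\le1+8e^{-\theta K}+8\theta\|h\|^2$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 4.1.* We may assume $\xi<1$. Let $\lambda=\Lambda(g)$, and let $j$ attain the maximum. Comparison with the term $j=0$ shows that $gj\le1$. Direct calculation gives
$$\zeta:=2-\lambda-gj=\frac{2(1-gj)}{j+2}\ge0,\qquad gj+(j+1)\zeta=\lambda.\tag{5}$$

*Parameters.* Let $H$ be any graph on $N$ vertices, with $N$ large. Let $\varepsilon$ be the largest power of $1/2$ with $N\le\varepsilon^{-\lambda+\xi/2}$, and let $\gamma$ be $\varepsilon^g$ rounded down to a power of $1/2$. The assumed ratio $\rho=\varepsilon^{\lambda-\xi}$ satisfies $\rho/2\ge N^{-1+\xi'}$ for a constant $\xi'>0$.

Let $G$ be the $K$-blow-up of $H$, where $K=\lceil\theta^{-1}\ln N\rceil=O(\varepsilon^{-gj}\log N)$. Every degree $d$ in $G$ satisfies
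$$\varepsilon^2d\le\varepsilon^2NK=O(\varepsilon^{\zeta+\xi/2}\log N),$$
so $\varepsilon^2d\le\varepsilon^\zeta\le1$ for large $N$. By Lemma 4.3 and (5),
$$\theta\|h\|^2\le\gamma^j\varepsilon^{(j+1)\zeta}\le\varepsilon^\lambda\le1/N.$$
Also $e^{-\theta K}\le1/N$. Lemma 4.4 now gives $\|\ell\|^2\le1+16/N$ for every clique.

*Real predictions.* Fix a maximum independent set $I$ of $H$. Independently for each clique, draw the biases from $\nu$ if the clique corresponds to a vertex of $I$, and from $\pi^K$ otherwise. The vertices of bias $+\varepsilon$ form a maximum independent set $X$ of $G$. Given the biases, draw all bits independently. These are $(\varepsilon,\varepsilon^g)$-predictions for $X$.

Let $\mathcal P$ be the overall law of the bits, and let $\mathcal E$ be the event that the algorithm returns an independent set of size at least $\rho\alpha(G)/2$. The output has size at most $\alpha(G)$ and expected size at least $\rho\alpha(G)$. Hence $\mathcal P(\mathcal E)\ge\rho/2$.

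*Simulated predictions.* Let $\mathcal Q$ be the law of the bits when all cliques use $\pi^K$. It can be sampled in polynomial time, with negligible error, without knowing $I$. Both laws are products over the cliques, so
$$\mathbb E_{\mathcal Q}\big[(\mathcal P/\mathcal Q)^2\big]\le(1+16/N)^{|I|}\le e^{16}.$$
By Cauchy–Schwarz, $\mathcal Q(\mathcal E)\ge e^{-16}\mathcal P(\mathcal E)^2=\Omega(N^{-2})$.

Run the algorithm on $O(N^2)$ samples from $\mathcal Q$, keep the largest independent set returned, and project it to $H$. This takes time $\mathrm{poly}(N)$ and attains ratio $N^{-1+\xi'}$ with probability $2/3$. Theorem 2.1(a) completes the proof. ∎

*Proof of Lemma 4.3.* Let $\phi(\beta)=(\beta+\varepsilon)/\sqrt{1/4-\varepsilon^2}$. A computation for one bit, raised to the power $d$, gives
$$\sum_y\frac{B_\beta(y)B_{\beta'}(y)}{B_{-\varepsilon}(y)}=\big(1+\phi(\beta)\phi(\beta')\big)^d.$$
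Since $\beta_0=-\varepsilon$, we have $Q\ge B_{-\varepsilon}/(j+1)$. Hence every signed measure $\eta$ satisfies
$$\|\bar\eta/Q\|^2\le(j+1)\sum_y\frac{\bar\eta(y)^2}{B_{-\varepsilon}(y)}=(j+1)\sum_{r=0}^d\binom dr\Big(\int\phi^r\,d\eta\Big)^2.\tag{6}$$
As $\varepsilon\le1/4$, we have $|\phi(\varepsilon)|\le5\varepsilon$ and $|\phi(\beta_i)|\le5\gamma\varepsilon$. For $r\le j$, equation (2) gives $\int\phi^rd\sigma=\phi(\varepsilon)^r$. For $r>j$,
$$\Big|\int\phi^r\,d\sigma\Big|\le A\gamma^{-j}(5\gamma\varepsilon)^r\le A(5\varepsilon)^r.$$
Apply (6) to $\sigma$ and to $\delta_\varepsilon-\sigma$, and use $\binom dr\le d^r/r!$. This gives $\|s\|^2\le(j+1)A^2e^{25}\le D$ and
$$\|h\|^2\le4(j+1)A^2\sum_{j<r\le d}\frac{(25\varepsilon^2d)^r}{r!}\le D(\varepsilon^2d)^{j+1}.$$
The last sum is empty when $d\le j$. ∎

*Proof of Lemma 4.4.* Let $f=(1-\theta)\bar\pi_0/Q=1-\theta s$. By Lemma 4.3 and $\theta D\le1$,
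$$\|f\|^2=1-2\theta+\theta^2\|s\|^2\le1-\theta.$$
Write $y_a$ for the bits about the $a$-th vertex of the clique. Subtract (3) from $\kappa$ times (4), and pass to densities with respect to $Q^K$:
$$\kappa\ell-1=-\prod_{a=1}^Kf(y_a)+\theta\sum_{a=1}^Kh(y_a)\prod_{b<a}f(y_b).$$
The first term has squared norm at most $e^{-\theta K}$. The summands of the second term are orthogonal, because $h(y_a)$ has mean zero and earlier summands do not depend on $y_a$. Its squared norm is therefore at most
$$\theta^2\|h\|^2\sum_{a\ge1}(1-\theta)^{a-1}=\theta\|h\|^2.$$
Finally, $\mathbb E\ell=1$ and $\kappa\ge1/2$, so
$$\|\ell\|^2-1=\operatorname{Var}\ell\le\kappa^{-2}\|\kappa\ell-1\|^2\le8e^{-\theta K}+8\theta\|h\|^2.\qquad∎$$

**Corollary 4.5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\gamma\in(0,1]$ and $\xi>0$.*

1. *No algorithm with $(\varepsilon,\gamma)$-predictions and running time $\mathrm{poly}(n,1/\varepsilon)$ has ratio $\varepsilon^{2-\xi}$ for all small $\varepsilon$.*
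2. *Fix $\varepsilon\le1/4$, and suppose each vertex receives a single bit, with accuracy as in Definition 1.1. Then no polynomial-time algorithm has ratio $n^{-1+\xi}$.*

*Proof.* For the first part, choose $g$ with $\Lambda(g)>2-\xi/2$, and note that $\varepsilon^g\le\gamma$ for small $\varepsilon$. For the second, use the construction with $j=1$, with $d=1$ bit per vertex, and with $K=\lceil\theta^{-1}\ln N\rceil$. Then $h=0$ and $\|\ell\|^2\le1+8/N$. The blow-up has $n=O(N\log N)$ vertices, so the same simulation contradicts Theorem 2.1(a). ∎

### 4.2. Algorithm

Let $\gamma=\varepsilon^g$ and $R=\varepsilon^{-\Lambda(g)}\ge1/\varepsilon$. We assume that $\varepsilon$ is small in terms of $g$. The definition of $\Lambda$ gives
$$R^{j+2}\ge\varepsilon^{-(2j+2)}\gamma^{j^2}\quad\text{for every integer }j\ge0.\tag{7}$$

> **Algorithm 1: Learned MIS with Product Estimators**
> 1. Let $\mathcal C_0$ be the set of isolated vertices.
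> 2. Let $\mathcal C_\infty=\{v:\deg(v)\ge\Delta,\ m_v=1,\ m_u=0\text{ for all }u\in N^+(v)\}$.
> 3. For each $d\in\{1,2,4,\dots\}$ with $d<\Delta$, let $V_d=\{v:d\le\deg(v)<2d\}$. If $d\le R$, let $\mathcal C_d$ be a maximal independent set of $G[V_d]$. Otherwise:
>    - Let $t\ge1$ be the least integer with $d\gamma^t\le R$, and let $\tau=e(72tL)^{(t+1)/2}R$.
>    - For each $u\in V_d$, form $t$ disjoint groups of $\lfloor d/t\rfloor$ bits about $u$. If group $i$ has average $\bar b_{u,i}$, set $Z_{u,i}=(\bar b_{u,i}-\frac12+\varepsilon)/(2\varepsilon)$.
>    - For $u,v\in V_d$, set $U_u=\prod_{i=1}^tZ_{u,i}$ and $T_v=\sum_{u\in N(v)\cap V_d}U_u$.
>    - Let $\mathcal C_d$ be a maximal independent subset of $\{v\in V_d:T_v\le2\tau\}$.
> 4. Return the largest of the sets $\mathcal C_0$, $\mathcal C_\infty$ and $\mathcal C_d$.

The set $\mathcal C_\infty$ is independent, since an edge's earlier endpoint can enter only if its later endpoint votes $0$. In the second branch of Step 3 we have $1/\varepsilon<d\le\varepsilon^{-3}$. Hence $t\le\lceil2/g\rceil$, and every group has at least $d/(2t)$ bits.

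**Analysis.** We need two lemmas about a class with $R<d<\Delta$.

**Lemma 4.6 (Neighborhood Estimates).** *Every $v\in V_d$ satisfies $\mathbb ET_v\ge|N(v)\cap V_d\cap X|-R$, and $\mathbb ET_v\le R$ if $v\in X$. Moreover, $\Pr[|T_v-\mathbb ET_v|>\tau]\le\varepsilon^8$.*

**Lemma 4.7 (One Degree Class).** *We have $|X\cap V_d|\le5\tau\,\mathbb E|\mathcal C_d|+4\varepsilon^2\alpha(G)$.*

*Proof of Theorem 4.2.* Let $v\in X$ have degree at least $\Delta$. The vertices of $N^+(v)$ lie outside $X$ and have degree at least $\deg(v)$. By (1),
$$\Pr[v\notin\mathcal C_\infty]\le(\deg(v)+1)e^{-2\varepsilon^2\deg(v)}\le(\Delta+1)\varepsilon^4\le1/2.$$
So there are at most $2\,\mathbb E|\mathcal C_\infty|$ such vertices. For $d\le R$, maximality gives $|X\cap V_d|\le2R|\mathcal C_d|$. Lemma 4.7 handles the remaining classes. There are $O(L)$ classes, so the output $\mathcal C$ satisfies
$$\alpha(G)\le L^{O_g(1)}R\cdot\mathbb E|\mathcal C|+O(L\varepsilon^2)\,\alpha(G).$$
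Rearranging proves the first claim. For $g=2$ we have $t=1$ and $\tau=O(L/\varepsilon)$, so the coefficient of $\mathbb E|\mathcal C|$ is $O(L^2/\varepsilon)$. ∎

*Proof of Lemma 4.6.* The mean of $Z_{u,i}$ lies in $[1,1+\gamma/2]$ if $u\in X$, and in $[-\gamma/2,0]$ otherwise. The groups are independent. Thus $\mathbb EU_u\ge1$ for $u\in X$, and $|\mathbb EU_u|\le\gamma^t/2$ for $u\notin X$. The neighbors outside $X$ contribute at most $d\gamma^t\le R$ to $\mathbb ET_v$ in absolute value. This proves both claims about the mean.

Let $p=8L$, so that $p/(\varepsilon^2d)>4$. Fact A.1 gives
$$\|Z_{u,i}\|_p\le\frac32+\sqrt{\frac{2tp}{\varepsilon^2d}}\le\sqrt{\frac{9tp}{\varepsilon^2d}}.$$
By independence, $\|U_u\|_p$ is at most the $t$-th power of this bound. A second application of Fact A.1 gives
$$\|T_v-\mathbb ET_v\|_p\le2\sqrt{2dp}\,\Big(\frac{9tp}{\varepsilon^2d}\Big)^{t/2}\le(9tp)^{(t+1)/2}\,\varepsilon^{-t}d^{-(t-1)/2}.$$
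Put $j=t-1$. The choice of $t$ implies $d>R\gamma^{-j}$. By (7),
$$\varepsilon^{-(j+1)}d^{-j/2}\le\varepsilon^{-(j+1)}\gamma^{j^2/2}R^{-j/2}\le R.$$
Hence $\|T_v-\mathbb ET_v\|_p\le\tau/e$. Markov's inequality bounds the probability of a deviation above $\tau$ by $e^{-p}=\varepsilon^8$. ∎

*Proof of Lemma 4.7.* Call $v\in V_d$ *bad* if $|T_v-\mathbb ET_v|>\tau$, and *good* otherwise. By Lemma 4.6, a good vertex of $X$ passes the test $T_v\le2\tau$. A good vertex that passes has at most $3\tau+R\le4\tau$ neighbors in $X\cap V_d$.

By maximality of $\mathcal C_d$, each vertex of $X\cap V_d$ is bad, is adjacent to a bad vertex, lies in $\mathcal C_d$, or is adjacent to a good vertex of $\mathcal C_d$. Therefore
$$|X\cap V_d|\le2d\cdot\#\{\text{bad vertices}\}+5\tau|\mathcal C_d|.$$
The greedy bound gives $|V_d|\le2d\,\alpha(G)$. So the first term has expectation at most $4d^2\varepsilon^8\alpha(G)\le4\varepsilon^2\alpha(G)$. ∎

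## 5. Maximum Independent Set with Bounded Independence

In this section, the bits of Definition 1.1 are only required to be $k$-wise independent. The simulation can then be made exact, so it works for fixed $\varepsilon$ on arbitrarily large graphs.

**Theorem 5.1.** *Fix $k\ge2$ and $\gamma\in(0,1]$. MIS with $k$-wise independent $(\varepsilon,\gamma)$-predictions has a polynomial-time algorithm with ratio $\Omega(\varepsilon^2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is a constant $C_{k,\gamma}$ such that, for each fixed sufficiently small $\varepsilon$, no polynomial-time algorithm has ratio $C_{k,\gamma}\,\varepsilon^2L^2$.*

**Construction.** Use the measures of Section 4.1 with $j=k$. Choose a constant $K=K(k,\gamma)$ with $(K+1)^k(1-\theta)^{K-k}\le1$.

**Analysis.** The first lemma makes the moment matching exact. The second ensures that higher moments do not affect the bits.

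**Lemma 5.2 (Exact Moments).** *There is a probability distribution $\nu_0$ on $\{\beta_0,\dots,\beta_k\}^K$ that has the same moments as $\nu$ up to total degree $k$.*

**Lemma 5.3 (A Polynomial Family).** *There is $c=c(k,K)>0$ with the following property. If $\varepsilon^2d\le c$, then there are distributions $P_z$ on $K$ blocks of $d$ bits, indexed by $z\in[-2\varepsilon,2\varepsilon]^K$, such that:*

1. *under $P_z$ the bits are $k$-wise independent, and those in block $a$ have bias $z_a$;*
2. *for each outcome $y$, the probability $P_z(y)$ is a polynomial in $z$ of total degree at most $k$.*

*Proof of Theorem 5.1.* For the lower bound, let $H$ have maximum degree at most $d_0=\lfloor c/(K\varepsilon^2)\rfloor-1$, and let $G$ be its $K$-blow-up. Every degree $d$ in $G$ satisfies $\varepsilon^2d\le c$.

Fix a maximum independent set $I$ of $H$. Independently for each clique, draw $z$ from $\nu$ if the clique corresponds to a vertex of $I$, and from $\nu_0$ otherwise. Then draw its bits from $P_z$. Given all the vectors $z$, the bits are $k$-wise independent $(\varepsilon,\gamma)$-predictions for a maximum independent set of $G$.

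By the two lemmas, $\int P_z\,d\nu=\int P_z\,d\nu_0$. The overall law of the bits therefore does not depend on $I$. It is a product of distributions of constant size, so we can sample it. An algorithm with predictions thus yields the same expected ratio on $H$ without predictions. Theorem 2.1(b) bounds this ratio by $O(\log^2d_0/d_0)=O_{k,\gamma}(\varepsilon^2L^2)$.

For the algorithm, let
$$S=\{v:\deg(v)\le\varepsilon^{-2}\text{ or }m_v=1\},\qquad S'=\{v\in S:|N^+(v)\cap S|\le4\varepsilon^{-2}\}.$$
By Chebyshev's inequality, the vote of $u$ is wrong with probability at most $1/(4\varepsilon^2\deg(u))$. Hence $\Pr[u\in S]\le1/(\varepsilon^2\deg(u))$ for every $u\notin X$. For $v\in X$ we get $\Pr[v\notin S]\le1/4$ and $\mathbb E|N^+(v)\cap S|\le\varepsilon^{-2}$.

Markov's inequality now gives $\Pr[v\in S']\ge1/2$, so $\mathbb E|S'|\ge\alpha(G)/2$. Greedy coloring of $G[S']$ in reverse order uses at most $4\varepsilon^{-2}+1$ colors. Return the largest color class. ∎

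*Proof of Lemma 5.2.* The density of $(1-\theta)^K\pi_0^K$ with respect to $\pi^K$ is
$$\prod_{a=1}^K\big(1-\theta\omega(z_a)\big)=\sum_{J\subseteq[K]}(1-\theta)^{K-|J|}\prod_{a\in J}\theta\big(1-\omega(z_a)\big).$$
Let $F$ be the part of this sum with $|J|\le k$. Each factor $\theta(1-\omega(z_a))$ has mean zero and absolute value at most $1$. Thus $\mathbb EF=(1-\theta)^K$, and $|F|\le1$ by the choice of $K$. It follows that $\nu_0=\kappa^{-1}(1-F)\pi^K$ is a probability distribution.

A monomial of total degree at most $k$ involves at most $k$ coordinates, so it is orthogonal to every omitted term. Its integral against $\kappa\nu_0$ therefore equals its integral against $\pi^K-(1-\theta)^K\pi_0^K$. By (3) and (2), this equals its integral against $\kappa\nu$. ∎

*Proof of Lemma 5.3.* Encode the bit $1$ as $+1$ and the bit $0$ as $-1$. Let $\mu$ be the product of $K$ copies of the distribution from Fact A.2. For an outcome $y$ and a position $i$ in block $a$, put $x_i=2z_ay_i$. Define
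$$P_z(y)=\mu(y)\sum_{|J|\le k}\ \prod_{i\in J}x_i,$$
where $J$ ranges over sets of positions. Property 2 is immediate.

On the support of $\mu$, we have $|\sum_ix_i|=O_{k,K}(\varepsilon\sqrt d)$ and $|\sum_ix_i^r|\le(16K\varepsilon^2d)^{r/2}$ for $r\ge2$. By Newton's identities, the elementary symmetric polynomials of degrees $1,\dots,k$ are fixed polynomials in these power sums, with no constant term. For small enough $c$, their sum has absolute value at most $1$. Hence $P_z\ge0$.

Since $\mu$ is $2k$-wise uniform, every $J$ with $|J|\le k$ satisfies
$$\sum_yP_z(y)\prod_{i\in J}y_i=\prod_{i\in J}2z_{a(i)},$$
where $a(i)$ is the block of $i$. The case $J=\varnothing$ shows that $P_z$ is a distribution, and the other cases give Property 1. ∎

## 6. Vertex Cover and MaxCut

We return to fully independent bits and take $\gamma=\infty$, so each bit is correct with probability at least $1/2+\varepsilon$. The reference $X$ may now be any feasible solution, and ratios are measured against $X$. The references in our lower bounds are within a factor $1\pm o(1)$ of optimal in expectation, where $o(1)$ refers to $\varepsilon\to0$.

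**Theorem 6.1.** *In this model, Vertex Cover has a polynomial-time algorithm with ratio $2-(1-o(1))\frac{\ln L}{L}$. Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then, for each fixed sufficiently small $\varepsilon$, every polynomial-time algorithm has ratio at least $2-(2+o(1))\frac{\ln L}{L}$ for Vertex Cover, and at most $\alpha_{GW}+O(\sqrt\varepsilon L)$ for MaxCut.*

**Lemma 6.2 (Simulation by Deletion).** *Let $G$ have maximum degree at most $1/(16\varepsilon)$. There is an efficiently samplable law $\mathcal Q$ on bits, depending only on $G$ and $\varepsilon$, with the following property. For every $Y\subseteq V$, there are a random subset $Y'\subseteq Y$ and random accuracies such that the resulting $(\varepsilon,\infty)$-predictions for $Y'$ have overall law $\mathcal Q$. Moreover, $\Pr[v\notin Y']\le16\varepsilon\deg(v)$ for every $v\in Y$.*

*Proof of Theorem 6.1.* For the lower bounds, let $G$ have maximum degree at most $d\le1/(16\varepsilon)$, and consider an algorithm with ratio $\rho$.

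*Vertex Cover.* Let $Y$ be a maximum independent set. After flipping all bits, $\mathcal Q$ is the law of predictions for the random cover $X=V\setminus Y'$. Since $Y$ is independent, $\sum_{v\in Y}\deg(v)\le|E|\le d\cdot\mathrm{OPT}$. Hence $\mathbb E|X|\le(1+16\varepsilon d)\mathrm{OPT}$, and we obtain expected ratio $\rho(1+16\varepsilon d)$ without predictions. Apply Theorem 2.1(c) with $d=\lfloor1/(\varepsilon L^2)\rfloor$.

*MaxCut.* Let $Y$ be one side of a maximum cut, and let $X=Y'$. The expected loss in cut value is at most $\sum_v16\varepsilon\deg(v)^2\le32\varepsilon d|E|\le64\varepsilon d\cdot\mathrm{OPT}$. We obtain expected ratio $\rho(1-64\varepsilon d)$ without predictions. Apply Theorem 2.1(d) with $d=\lfloor L/\sqrt\varepsilon\rfloor$.

*The algorithm.* We adapt the algorithm of Aamand et al., whose analysis uses the minimality of the reference. First compute the partition $V=W_0\cup W_{1/2}\cup W_1$ of Nemhauser and Trotter (1975), and let $G'=G[W_{1/2}]$. The partition has three standard properties:

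- $W_1$ together with any cover of $G'$ covers $G$;
- every cover of $G'$ has size at least $|W_{1/2}|/2$;
- $W_1$ can be matched into $W_0$.

Thus $X'=X\cap W_{1/2}$ satisfies $|W_1|+|X'|\le|X|$ and $|W_{1/2}|\le2|X'|$.

Start with $S=\varnothing$. For each $v$ of degree at least $\Delta$ in $G'$, add $v$ to $S$ if $m_v=1$, and otherwise add all its neighbors in $G'$. Correct votes add only vertices of $X'$. By (1), $\mathbb E|S\setminus X'|\le\Delta\varepsilon^4|W_{1/2}|\le\varepsilon|X'|$.

The uncovered edges of $G'$ form a graph of maximum degree below $\Delta$, and $X'\setminus S$ covers them. Halperin's algorithm covers them with at most $\rho'|X'\setminus S|$ vertices in expectation, where $\rho'=2-(2-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$. Together with $S$ and $W_1$, this gives a cover of expected size at most $(\rho'+\varepsilon)|X|$. The claim follows from $\ln\Delta=(2+o(1))L$. ∎

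*Proof of Lemma 6.2.* Let $u_+$ and $u_-$ be the laws of one bit of bias $\varepsilon$ and $-\varepsilon$, and let $u_0$ be the point mass at the bit $0$. Then
$$u_+=(1+\eta)u_--\eta u_0,\qquad\eta=\frac{2\varepsilon}{1/2-\varepsilon}\le8\varepsilon.$$
For a vertex $v$ of degree $d\ge1$, expand the $d$-fold product and group the terms by sign:
$$B_\varepsilon=(1+a)P_v-aP_v',\qquad a=\frac{(1+2\eta)^d-1}{2}\le16\varepsilon d.$$
Here $P_v$ and $P_v'$ are mixtures of products of $u_-$ and $u_0$. Each such product is an allowed law for the bits about a vertex outside the reference.

Treat the vertices independently. If $v\notin Y$, draw its accuracies according to the mixture $P_v$. If $v\in Y$, keep it in $Y'$ with probability $1/(1+a)$ and use $B_\varepsilon$. Otherwise delete it and draw its accuracies according to $P_v'$. The bits about $v\in Y$ then have law $(B_\varepsilon+aP_v')/(1+a)=P_v$. So the overall law is $\mathcal Q=\bigotimes_vP_v$ for every $Y$. ∎

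## A. Probability Facts

**Fact A.1 (Marcinkiewicz–Zygmund).** *For independent random variables $Y_i$ and $p\ge2$,*
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le2\sqrt p\,\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}.$$

*Proof.* Symmetrization bounds the left side by $2\|\sum_i\pm Y_i\|_p$, with independent uniform signs. Khintchine's inequality bounds this by $2\sqrt p\,\|\sum_iY_i^2\|_{p/2}^{1/2}$. Now apply the triangle inequality in $L^{p/2}$. ∎

Boppana et al. (2019) prove a sharp form of the next fact. The argument below follows Austrin and Håstad (2011).

**Fact A.2.** *For all $k,d\ge1$, some $2k$-wise uniform distribution on $\{\pm1\}^d$ is supported on $T=\{y:|\sum_iy_i|\le3\cdot9^k\sqrt d\}$.*

*Proof.* Otherwise, the origin lies outside the convex hull of the vectors $(\prod_{i\in J}y_i)_{1\le|J|\le2k}$ with $y\in T$. A separating hyperplane gives a polynomial $q$ of degree at most $2k$ that is positive on $T$ and has mean zero under the uniform distribution.

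Hypercontractivity gives $\|q\|_4\le3^k\|q\|_2$. By Hölder's inequality, $\|q\|_1\ge\|q\|_2^3/\|q\|_4^2\ge9^{-k}\|q\|_2$. On the other hand, Cauchy–Schwarz and Chebyshev's inequality give
$$\|q\|_1=2\,\mathbb E\max(-q,0)\le2\|q\|_2\Pr[y\notin T]^{1/2}\le\tfrac23\,9^{-k}\|q\|_2.$$
Since $q\ne0$, this is a contradiction. ∎
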